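# Dictionary Learning with Nearly Optimal Size and Sparseness for Centered Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned dictionaries are judged by how well they reproduce data at a prescribed sparseness. This paper asks how close an efficient algorithm can come to the best dictionary. Suppose that the data can be approximated with $n$ atoms by normalized code words whose effective sparseness, in the sense of Hoyer's measure, is $k$. Suppose further that the code words are *centered*: each entry has mean zero given the remainder of the sample. Random signs suffice for this. Nothing is assumed about the coherence of the atoms or about which atoms are active together. For fixed $\delta,\varepsilon>0$, we learn a dictionary that attains the same reproduction error up to an additive $\varepsilon$, with size and sparseness both within a factor $O((k\log n)^\delta)$ of $n$ and $k$. The running time is polynomial if $n$ is polynomial in $k$, and quasi-polynomial otherwise. A factor $O(n^\delta)$ is always achievable in polynomial time. The best published guarantee that applies here needs no centering, but uses on the order of $nk^2$ atoms and $k^2$ nonzero entries. For code words that are not centered, our bound holds with their predictable part counted as noise. The proof rests on an inequality for tensor powers of two nearby points, which confines an unknown direction to ever smaller subspaces.

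## 1 Introduction

Sparse coding describes each signal by a few elements of a large dictionary that is adapted to the data (Olshausen and Field 1997). In compression and denoising, the identity of these elements hardly matters. A dictionary is useful if it is small and reproduces the data with sparse code words.

Thom, Rapp and Palm (2015) evaluate their Easy Dictionary Learning algorithm in this way. They fix a sparseness degree explicitly, learn with a Hebbian-like rule, and compare the reproduction quality with that of two other algorithms. All three perform about equally well. Such experiments cannot tell whether a much better dictionary exists. We study whether an efficient algorithm can provably compete with the best one.

### 1.1 Explicit Sparseness and Linear Generative Models

The sparseness measure of Hoyer (2004) is
$$\sigma(h)=\frac{\sqrt n-\|h\|_1/\|h\|_2}{\sqrt n-1},\qquad h\in\mathbb R^n\setminus\{0\}.$$
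Prescribing $\sigma(h)$ amounts to prescribing $k=\|h\|_1^2/\|h\|_2^2$, the effective number of active entries. The scale of $h$ must be controlled too, since large cancelling coefficients on two opposite atoms would make any code word look sparse. The projection of Thom et al. (2015) fixes both norms. We only need upper bounds on them, and only on average.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ has base two. The data is a random vector $x\in\mathbb R^d$, scaled so that $\mathbb E\|x\|^4\le1$. An *$(n,k)$-model* of $x$ is a decomposition
$$x=Ah+e,\qquad \mathbb E\|h\|_1\le\sqrt k,\qquad \mathbb E\|h\|^4\le1 .$$
Here $A\in\mathbb R^{d\times n}$ has unit columns $a_1,\dots,a_n$, and $(h,e)$ may have any joint distribution.

### 1.2 Centered Code Words

The *predictable part* of the code word is the vector $\bar h$ with entries
$$\bar h_i:=\mathbb E[\,h_i\mid x-h_ia_i\,].$$
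We call a model *centered* if $\bar h=0$. The other atoms may then determine whether $a_i$ is active and how strongly, provided that they do not shift the mean of its coefficient.

Standard models of natural images have this property. Examples are Gaussian scale mixtures with diagonal conditional covariance (cf. Wainwright and Simoncelli 2000), Independent Subspace Analysis (Hyvärinen and Hoyer 2000) and Topographic Independent Component Analysis (Hyvärinen et al. 2001). In all of them, related atoms tend to be active together.

### 1.3 Contributions of this Paper and Related Work

Most guarantees for dictionary learning concern the recovery of $A$. Spielman et al. (2012) treat square dictionaries, and Arora et al. (2014) treat incoherent ones. Barak et al. (2015), Ma et al. (2016) and Novikov and White (2023) reach nearly linear numbers of active atoms. All these results restrict the dictionary and limit how often atoms occur together. Awasthi and Vijayaraghavan (2018) study arbitrary supports with random values. Their efficient algorithm needs a restricted isometry property and a portion of samples with random supports.

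The closest work is that of Bhaskara and Tai (2019), who ask only for a small reproduction error. For arbitrary data with $k$-sparse code words of bounded norm, they obtain $O(nk^2/\varepsilon^5)$ atoms and $O(k^2/\varepsilon^4)$ nonzero entries in polynomial time. They pose the improvement of their underlying approximation algorithm as an open problem. The quadratic loss matters: once $k\ge\sqrt d$, the bound is no better than storing all $d$ coordinates.

We show that, against centered models, both losses can be reduced to a factor $(k\log n)^\delta\varepsilon^{-C}$, where $C$ depends only on $\delta$. The running time is polynomial for $n\le k^{O(1)}$ and quasi-polynomial in general. Atoms may be nearly parallel, their frequencies may differ arbitrarily, and the supports may be chosen by an adversary. The result follows from an error bound that holds for every model, with $e+A\bar h$ in the role of the noise.

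The greedy outer loop, which adds one atom with many large correlations at a time, follows Bhaskara and Tai (2019). Resampling one entry of the code word is the device of Efron and Stein (1981). Weighting by products of samples appears in Barak et al. (2015), and Hopkins and Tiegel (2026) use eigenvectors of sample-weighted matrices to approximate $2\to q$ norms. Our Lemma 7 adapts the usual proof that such norms are multiplicative (see Barak et al. 2012). The new ingredients are the two-point inequality of Lemma 5 and the repeated reduction of dimension in Lemma 6.

Section 2 explains how a single useful atom is found. Section 3 gives the learning algorithm and the main theorem. Section 4 discusses examples and lower bounds, and Section 5 concludes. The appendix contains the proofs.

## 2 Finding an Atom from Close Pairs

Write $\operatorname{shr}_s(t):=\operatorname{sign}(t)\max(|t|-s,0)$ for the soft-shrinkage function. Given samples $z$ from a distribution $\mu$, we seek a unit vector $w$ for which $\mathbb E\operatorname{shr}_s(\langle w,z\rangle)^2$ is large. The offset $s$ will determine the sparseness of the code words, and the attained value will determine the number of atoms.

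### 2.1 Pairings

Resampling one entry of a code word moves a sample a short distance in a fixed direction. The following definition keeps only this feature.

A *$(p,\alpha,\gamma)$-pairing* of $\mu$, where $p,\gamma\in(0,1]$ and $\alpha>0$, is a distribution $\nu$ of pairs $(z,z')$ such that

- both marginals of $\nu$ are at most $\mu/p$,
- $\|z-z'\|\le\alpha$ almost surely, and
- $\|\mathbb E_\nu(z-z')\|\ge\gamma\alpha$.

We write $\bar\nu$ for the average of the two marginals. The algorithm never observes a pair. It only needs a pairing to exist.

**Theorem 1.** *For every integer $T\ge8$ there is a constant $C_T\geq 1$ with the following property. Let $\mu$ be supported in the ball of radius $B\alpha$ in $\mathbb R^d$, where $B\ge1$, and let it have a $(p,\alpha,\gamma)$-pairing. Let*
$$g\ge(2/\gamma)^{C_T}\big(B^2\log(2/p)\big)^{4/T},$$
*and let $r\ge3$ be an odd integer with $g^{r/2}\ge1/p$. For $\eta\in(0,1)$, Algorithm 1 runs in time $(dgB/(p\eta))^{O(r^T)}$. With probability at least $1-\eta$, its output contains a unit vector $w$ with*
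$$\mathbb E_\mu\operatorname{shr}_{\alpha/(2g)}(\langle w,z\rangle)^2\ \ge\ \frac{p\alpha^2}{32g^2}.$$

The right-hand side is linear in $p$, although the algorithm uses moments of high order. This is what keeps the dictionary small.

Running times count operations on real numbers. Drawing a sample or a Gaussian number is one operation. Symmetric eigendecompositions and convex quadratic programs count as polynomial-time steps.

### 2.2 Light and Heavy Filters

Scale the data so that $\alpha=1$, and map it to a lower dimension $D$ with a random matrix. We show in the appendix that the resulting *sketches* $y$ still have a pairing. In this subsection $\nu$ denotes that pairing, and $b$ its mean difference.

A *filter of order $m$* is an orthogonal projector $P$ on $(\mathbb R^D)^{\otimes m}$. We construct filters of small rank that retain a good part of the unknown tensor $b^{\otimes m}$. Put
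$$R(y):=yy^T+g^{-2}I,\qquad S(y_1,\dots,y_m):=P\,\big(R(y_1)\otimes\dots\otimes R(y_m)\big)\,P .$$
Call $P$ *light* if
$$\mathbb E_{\bar\nu^m}\operatorname{tr}S\le(3/g^2)^m\operatorname{rank}P,$$
and *heavy* otherwise.

A heavy filter reveals a direction of large variance under $\bar\nu$. That direction is an eigenvector of one of the symmetric $D\times D$ matrices $Q_j=Q_j(y_1,\dots,y_{j-1})$ defined by
$$\operatorname{tr}(Q_jX)=\operatorname{tr}\Big(P\,\big(R(y_1)\otimes\dots\otimes R(y_{j-1})\otimes X\otimes I^{\otimes(m-j)}\big)\Big)\quad\text{for all }X. \tag{1}$$

A light filter can be replaced by one of order $mr$ with a much smaller rank per tensor factor. This cannot happen $T$ times in a row, because the rank would fall below one. The algorithm does not know which case applies, so it carries out both steps.

### 2.3 The Algorithm

A direction found among the sketches is brought back to $\mathbb R^d$ by a Hebbian average with soft-shrinkage. Every step uses fresh samples, in the numbers given in the appendix.

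**Algorithm 1** (candidate atoms, for $\alpha=1$). Let $D:=\lceil C_1g^2B^2\log(2/p)/\gamma\rceil$, with a sufficiently large absolute constant $C_1$. Repeat the following $O(\log(2/\eta))$ times.

1. Draw $G\in\mathbb R^{D\times d}$ with independent $N(0,1/D)$ entries. The sketch of $z$ is $y:=Gz/2$. Set $P:=I_D$, $m:=1$, $K:=D$ and $\beta:=\gamma/8$.
2. Repeat $T$ times:
   - (a) For sampled tuples $(y_1,\dots,y_m)$ and all $j\le m$, record an orthonormal eigenbasis of $Q_j$.
   - (b) Put $\theta:=\big(12K/(g^2\beta)\big)^m$ and $K':=1536K/(\sqrt g\,\beta^3)$. Let $\hat M$ be the average of $S^{\otimes r}\,\mathbf 1\{\operatorname{tr}S\le\theta\}$ over sampled tuples, regarded as an operator on the range of $P^{\otimes r}$.
   - (c) Let $P'$ project onto the $\lfloor K'^{\,mr}\rfloor$ leading eigenvectors of $\hat M$, or onto all of them if there are fewer. Replace $(P,m,K,\beta)$ by $(P',mr,K',\beta^2/4)$.
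3. For each recorded vector $u$, compute the sample mean of $\operatorname{shr}_{1/g}(\langle u,Gz\rangle)\,z$. If it is nonzero, output it normalized to unit length.

## 3 Learning a Dictionary of Nearly Optimal Size and Sparseness

### 3.1 Inference and Residuals

For a dictionary $W$ with unit columns and an offset $s>0$, let
$$\Phi_W(x):=\min_c\ \tfrac12\|x-Wc\|^2+s\|c\|_1 . \tag{2}$$
Let $F(x):=x-Wc$ be the residual at a minimizer $c$. The optimality conditions say that $\|W^TF(x)\|_\infty\le s$ and $\langle Wc,F(x)\rangle=s\|c\|_1$. Thus $F$ is the Euclidean projection onto the convex set $\{z:\|W^Tz\|_\infty\le s\}$. In particular, $F$ is 1-Lipschitz, and
$$\|F(x)\|^2\le\langle F(x),x\rangle,\qquad \|c\|_1\le\frac{\|x\|^2}{4s}. \tag{3}$$

Now append a unit atom $w$ and optimize only its coefficient. This gives
$$\Phi_{[W,w]}(x)\le\Phi_W(x)-\tfrac12\operatorname{shr}_s(\langle w,F(x)\rangle)^2. \tag{4}$$

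### 3.2 Learning Algorithm

As long as the error is too large, the residuals have a pairing (Lemma 9). Theorem 1 then supplies an atom that lowers $\mathbb E\Phi_W$ by a definite amount.

Given $n,k,\varepsilon,\delta$, put
$$T:=\lceil16/\delta\rceil,\qquad \tau:=\frac{13}{\sqrt\varepsilon},\qquad \alpha_0:=\frac{\varepsilon}{20\sqrt k},\qquad J:=\Big\lceil\log\frac{\tau}{\alpha_0}\Big\rceil,\qquad \gamma:=\frac{\varepsilon}{40},$$
$$g:=(k\log n)^{4/T}\varepsilon^{-C'},\qquad s:=\frac{\alpha_0}{g},\qquad p_\alpha:=\frac{\varepsilon}{20nJ\alpha^2},\qquad \kappa:=\frac{\varepsilon}{2560\,nJg^2}.$$
The constant $C'\geq 1$ is sufficiently large in terms of $\delta$. A scale $\alpha\in\{2\alpha_0,4\alpha_0,\dots,2^J\alpha_0\}$ is *admissible* if $p_\alpha\le1$.

**Algorithm 2** (dictionary learning). Start with the empty dictionary, and carry out at most $\lfloor1/(2\kappa)\rfloor+1$ rounds of the following steps.

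1. Let $\mu$ be the distribution of $z:=F(x)\,\mathbf 1\{\|x\|\le2\tau\}$.
2. For each admissible $\alpha$, run Algorithm 1 on $z/\alpha$ with parameters $p_\alpha$, $\gamma$, $g$, $B=2\tau/\alpha$ and the smallest permitted $r$.
3. For each candidate $w$, estimate its *gain* $\frac12\mathbb E_\mu\operatorname{shr}_s(\langle w,z\rangle)^2$ to within $\kappa/2$.
4. If some estimate is at least $3\kappa/2$, append one such candidate to $W$. Otherwise stop.

To encode a sample, solve (2) and thin out the solution as described in the appendix.

### 3.3 Main Theorem

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $2\le k\le n$ and $0<\varepsilon\le\frac12$, and put*
$$\Gamma:=(k\log n)^\delta\,\varepsilon^{-C},\qquad \rho:=\frac{\log n}{\log k}.$$
*Let $x\in\mathbb R^d$ satisfy $\mathbb E\|x\|^4\le1$, and fix any $(n,k)$-model $x=Ah+e$. Given only independent samples of $x$ and the parameters, Algorithm 2 runs in time $(dn/\varepsilon)^{C\rho^C}$. It returns a dictionary $W$ and a polynomial-time encoder $\hat c$ such that*

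- *(a) $W$ has at most $\Gamma n$ atoms,*
- *(b) every code word $\hat c(x)$ has at most $\Gamma k$ nonzero entries, and*
- *(c) with probability at least $1-\varepsilon$ over the learning phase,*
$$\mathbb E\|x-W\hat c(x)\|^2\le\mathbb E\|e+A\bar h\|^2+\varepsilon .$$

*For a centered model, the bound in (c) is $\mathbb E\|e\|^2+\varepsilon$.*

Part (b) implies $\|\hat c\|_1\le\sqrt{\Gamma k}\,\|\hat c\|$. The learned code words therefore obey an explicit constraint on Hoyer's measure, sample by sample.

The running time is polynomial when $\rho$ is bounded. For other values of $k$, polynomial time costs a somewhat larger factor.

**Corollary 3.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, in the setting of Theorem 2, conclusions (a)–(c) can be achieved with $\Gamma=n^\delta\varepsilon^{-C}$ in time $(dn/\varepsilon)^C$.*

*Proof.* Apply Theorem 2 with $\delta/4$ in place of $\delta$ and $\max(k,\lceil n^{\delta/2}\rceil)$ in place of $k$. Then $\rho\le2/\delta$. ∎

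## 4 Scope of the Guarantee

### 4.1 Examples

The vector $x-h_ia_i$ is a function of $e$ and the entries $h_j$ with $j\ne i$. A model is therefore centered whenever $\mathbb E[h_i\mid (h_j)_{j\ne i},e]=0$ for all $i$.

*Random signs.* Let an adversary choose the dictionary and the joint distribution of the supports, the magnitudes and the noise. If the entries then receive independent uniform signs, the model is centered. The magnitudes may be discrete or even constant.

*Arbitrary variance dependencies.* Let $h_i=\lambda_i\xi_i$, where the $\xi_i$ have mean zero and are independent of each other and of $(\lambda,e)$. The model is centered for every distribution of $\lambda$, and the $\xi_i$ need not be symmetric. This covers topographic, block and tree structures, none of which has to be known.

*Non-negative code words.* These are not centered, but Theorem 2 still applies. Suppose that each entry is nonzero with probability at most $q$, given the other entries and $e$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\|\bar h\|^2\le q$. The error is then at most
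$$\Big(\big(\mathbb E\|e\|^2\big)^{1/2}+\sqrt q\,\|A\|_{\mathrm{op}}\Big)^2+\varepsilon.$$

For a concrete comparison, take a centered model with $n=d^{10}$ and $k=d^{0.9}$, and fix $\varepsilon$. Theorem 2 gives $O(d^{10.01})$ atoms and $O(d^{0.91})$ nonzero entries in polynomial time. A bound of order $k^2$ exceeds the dimension here.

### 4.2 Lower Bounds

Even with unlimited computation, the bounds of Theorem 2 can be improved by no more than the factor $\Gamma$ and a logarithm.

**Proposition 4.** *Let $1\le k\le n$ be integers. Let $x\in\mathbb R^n$ have a uniformly random support of size $k$, with independent uniform entries $\pm k^{-1/2}$ on it. Then $x$ has a centered $(n,k)$-model with $e=0$. Every dictionary with $n'\ge1$ atoms, used with at most $L$ nonzero entries per code word, has mean squared error at least*
$$\max\Big(1-\frac{n'}{n},\ 1-\frac{4L\ln(2n')}{k}\Big).$$

## 5 Conclusions

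When reproduction quality is the criterion, centered code words suffice for learning a dictionary of nearly optimal size and sparseness. Neither incoherence nor weakly dependent supports are needed.

The result has limits. The exponent of the running time grows rapidly as $\delta$ decreases, so the algorithm is not practical. It does not recover the atoms of $A$, which need not be identifiable under our assumptions. We do not prove that Easy Dictionary Learning achieves these bounds. For code words with a large predictable part, the theorem can be uninformative, and we do not improve on Bhaskara and Tai (2019) in that case.

## Appendix: Technical Details and Proofs

We write $\preceq$ for the positive semidefinite order. Tensor products of positive semidefinite matrices preserve this order.

### The Two-Point Inequality

**Lemma 5.** *Let $g\ge1$, let $r$ be odd, and let $\zeta:=y-y'$ satisfy $\|\zeta\|\le1$. Then*
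$$(\zeta\zeta^T)^{\otimes r}\preceq(16g)^r\cdot\frac{R(y)^{\otimes r}+R(y')^{\otimes r}}2 .$$

The trivial bound $\zeta\zeta^T\preceq g^2R(y)$ would give a factor $g^{2r}$. The lemma halves this exponent, however large $y$ is.

*Proof.* Write $r=2l-1$ and $\varphi(t):=(y'+t\zeta)^{\otimes r}$. This polynomial has leading coefficient $\zeta^{\otimes r}$. Hence $\zeta^{\otimes r}$ is the sum of the residues of $\varphi(t)/\big(t^l(t-1)^l\big)$ at $0$ and $1$.

The residue at $0$ is $\sum_{i<l}\pm\binom{2l-2-i}{l-1}\varphi_i$. Here $\varphi_i$ is the sum of the $\binom ri$ tensor products with $i$ factors $\zeta$ and $r-i$ factors $y'$. There are $2^{r-1}$ such products in total, and each coefficient has absolute value at most $2^{r-1}$.

Since $\zeta\zeta^T\preceq g^2R(y')$ and $2i\le r-1$, each product $Y$ satisfies $YY^T\preceq g^{r-1}R(y')^{\otimes r}$. The residue at $1$ has the same form with $y$ in place of $y'$. The Cauchy–Schwarz inequality
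$$\Big(\sum c_YY\Big)\Big(\sum c_YY\Big)^T\preceq\Big(\sum|c_Y|\Big)\sum|c_Y|\,YY^T$$
now gives the upper bound $2\cdot16^{r-1}g^{r-1}\big(R(y)^{\otimes r}+R(y')^{\otimes r}\big)$, which implies the claim. ∎

### Properties of Filters

In the next two lemmas, $\mu$ is a distribution on $\mathbb R^D$ with a pairing $\nu$ for the parameters $p$ and $\alpha=1$. We put $b:=\mathbb E_\nu(y-y')$ and assume $g\ge1$.

**Lemma 6.** *Let $r\ge3$ be odd with $g^{r/2}\ge1/p$. Let $P$ be a light filter of order $m$ with*
$$\operatorname{rank}P\le K^m,\qquad\|Pb^{\otimes m}\|\ge\beta^m>0. \tag{5}$$
*Compute $P'$ by steps 2(b) and 2(c) from at least $\max(1,K'^{\,2mr}/\eta)$ independent tuples. With probability at least $1-\eta$, condition (5) holds for $(P',mr,K',\beta^2/4)$.*

*Proof.* The bound on the rank holds by construction.

*The discarded eigenvalues are small.* Let $M:=\mathbb E_{\mu^m}\big[S^{\otimes r}\mathbf 1\{\operatorname{tr}S\le\theta\}\big]$. Each sampled term has trace and Frobenius norm at most $\theta^r$. By Chebyshev's inequality, $\|\hat M-M\|_F\le\theta^r/K'^{\,mr}$ with probability at least $1-\eta$.

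Since $\operatorname{tr}\hat M\le\theta^r$, every discarded eigenvalue of $\hat M$ is also at most $\theta^r/K'^{\,mr}$. Therefore
$$(I-P')M(I-P')\preceq 2\theta^rK'^{\,-mr}I. \tag{6}$$

*The differences are dominated by $M$.* Draw $m$ independent pairs $(y_j,y_j')$ from $\nu$, with differences $\zeta_j$. Put
$$\Delta:=P(\zeta_1\otimes\dots\otimes\zeta_m),\qquad v:=\mathbb E\Delta=Pb^{\otimes m}.$$
Note that $\|\Delta\|\le1$. A *corner* is one of the $2^m$ tuples obtained by choosing one point from each pair. A uniformly random corner has distribution $\bar\nu^m$.

Let $\mathcal L$ be the event that $\operatorname{tr}S\le\theta$ at all corners. Lightness and Markov's inequality give
$$\Pr(\mathcal L^c)\le(6K/g^2)^m/\theta=(\beta/2)^m.$$

Apply Lemma 5 to each pair and take the tensor product of the $m$ inequalities. Regroup the factors into $r$ blocks, each containing one factor from every pair, and multiply by $P^{\otimes r}$ on both sides. This bounds $(\Delta\Delta^T)^{\otimes r}$ by $(16g)^{mr}$ times the average of $S^{\otimes r}$ over the corners. Since $\bar\nu^m\le p^{-m}\mu^m$,
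$$N:=\mathbb E\big[\mathbf 1_{\mathcal L}(\Delta\Delta^T)^{\otimes r}\big]\preceq(16g)^{mr}p^{-m}M\preceq(16g^{3/2})^{mr}M. \tag{7}$$
We also have $N\preceq I$.

*The new filter retains $b^{\otimes mr}$.* Let $\psi:=(v/\|v\|)^{\otimes r}$. We have
$$\mathbb E\big[\mathbf 1_{\mathcal L}\langle\Delta,v/\|v\|\rangle\big]\ge\beta^m-(\beta/2)^m\ge(\beta/2)^m.$$
Jensen's inequality then gives $\|N^{1/2}\psi\|\ge(\beta/2)^{mr}$. On the other hand, (6), (7) and $mr\ge3$ give
$$\|N^{1/2}(I-P')\psi\|^2\le2\Big(\frac{192K}{\sqrt g\,\beta K'}\Big)^{mr}=2\Big(\frac{\beta^2}8\Big)^{mr}\le\frac14\Big(\frac\beta2\Big)^{2mr}.$$
Thus $\|P'\psi\|\ge\|N^{1/2}P'\psi\|\ge\frac12(\beta/2)^{mr}$. Since $P'=P'P^{\otimes r}$, we conclude that
$$\|P'b^{\otimes mr}\|=\|v\|^r\|P'\psi\|\ge(\beta^2/4)^{mr}.\qquad∎$$

**Lemma 7.** *Let $\mu$ be supported in the ball of radius $B'\ge1$, and let $P$ be a heavy filter of order $m$. Draw one tuple from $\mu^m$. With probability at least $\big(p/(2g^2B'^2)\big)^m$, step 2(a) records a vector $u$ with $\mathbb E_{\bar\nu}\langle u,y\rangle^2>g^{-2}$.*

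*Proof.* First draw the tuple from $\bar\nu^m$. Let $\pi_j$ be the probability that the computed eigenbasis of $Q_j$ contains such a vector. Put
$$\Sigma:=\mathbb E_{\bar\nu}yy^T,\qquad E_0:=\operatorname{rank}P,\qquad E_j:=\mathbb E\operatorname{tr}\big(Q_jR(y_j)\big).$$
By (1), each $Q_j$ is positive semidefinite, $\mathbb E\operatorname{tr}Q_j=E_{j-1}$, and $E_m=\mathbb E\operatorname{tr}S$. Moreover,
$$E_j=\mathbb E\operatorname{tr}(Q_j\Sigma)+g^{-2}E_{j-1}.$$

If the eigenbasis contains no such vector, then $\operatorname{tr}(Q_j\Sigma)\le g^{-2}\operatorname{tr}Q_j$. In every case, $\operatorname{tr}(Q_j\Sigma)\le(2B'^2)^jE_0$.

Suppose that $\pi_j\le(2g^2B'^2)^{-m}$ for all $j$. Then $E_j\le2g^{-2}E_{j-1}+g^{-2j}E_0$. Induction gives $E_m\le(3/g^2)^mE_0$, so $P$ would be light. Hence some $\pi_j$ exceeds this bound. Passing from $\bar\nu^m$ to $\mu^m$ loses at most a factor $p^m$. ∎

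### Proof of Theorem 1

Scale so that $\alpha=1$. For a function $f$, let $\|f\|_1$ and $\|f\|_2$ be its norms in $L^1(\mu)$ and $L^2(\mu)$. Its Hebbian average is $H(f):=\mathbb E_\mu[f(z)z]$.

We use the matrix deviation inequality (Liaw et al. 2017). For $G$ as in Algorithm 1 and every bounded set $\mathcal T\subset\mathbb R^d$, it states that
$$\mathbb E\sup_{v\in\mathcal T}\big|\|Gv\|-\|v\|\big|\le\frac{C_0}{\sqrt D}\,\mathbb E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|. \tag{8}$$
Here $\xi$ is a standard Gaussian vector and $C_0$ is an absolute constant.

**Lemma 8.** *In the setting of Theorem 1, the following hold together with probability at least $\frac12$ over $G$.*

- *(a) The sketches lie in the ball of radius $B':=B\sqrt{2d}$.*
- *(b) Their distribution has a $(p/2,1,\gamma/8)$-pairing.*
- *(c) Every $f\in L^2(\mu)$ satisfies*
$$\|GH(f)\|\le\|H(f)\|+\frac{\|f\|_1+\sqrt p\,\|f\|_2}{4g}.$$

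*Proof.* We use four events, each of which fails with probability at most $\frac18$.

(a) Since $\mathbb E\|G\|_F^2=d$, the first event is $\|G\|_F^2\le8d$.

(b) Let $\zeta:=z-z'$ under the given pairing $\nu$. For a fixed vector $v$, the variable $\|Gv\|^2$ has mean $\|v\|^2$ and variance $2\|v\|^4/D$. We may assume $D\ge64/\gamma$. By Chebyshev's inequality, we can take $\|G\,\mathbb E_\nu\zeta\|\ge\gamma/2$ as the second event.

For $t>2$ we have $t\le(t^2-1)^2$. Hence $\mathbb E_G\big[\|G\zeta\|\mathbf 1\{\|G\zeta\|>2\}\big]\le2/D$. By Markov's inequality, we can take
$$\mathbb E_\nu\big[\|G\zeta\|\mathbf 1\{\|G\zeta\|>2\}\big]\le\gamma/4$$
as the third event. Now condition $\nu$ on $\|G\zeta\|\le2$, which has probability at least $\frac12$. Applying $z\mapsto Gz/2$ to both points gives the required pairing.

(c) Let $\mathcal T:=\{H(f):\|f\|_1+\sqrt p\,\|f\|_2\le1\}$ and $t:=B\sqrt{2\ln(1/p)}$. Every $v\in\mathcal T$ satisfies
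$$|\langle\xi,v\rangle|\le t+p^{-1/2}\big\|\operatorname{shr}_t(\langle\xi,z\rangle)\big\|_2.$$
A standard Gaussian number $Z$ has $\mathbb E\operatorname{shr}_a(Z)^2\le \exp(-a^2/2)$ for $a\ge0$. Since $\|z\|\le B$, the last term in the display has expectation at most $B$.

The right-hand side of (8) is therefore at most $C_0(t+B)/\sqrt D$. This is at most $1/(32g)$ when $C_1$ is large. Markov's inequality gives the fourth event, and (c) follows by homogeneity. ∎

*Proof of Theorem 1.* Fix $G$ as in Lemma 8, and let $\nu'$ be the pairing of the sketches.

Its mass parameter is $p/2$ instead of $p$. Lemma 6 still holds with the given $r$. Indeed, the proof of Lemma 5 yields the constant $(16g)^r/4$, and the spare factor absorbs the additional $2^m$ in (7).

*Some filter is heavy.* Every value of $\beta$ in the algorithm is at least $\beta_*:=4(\gamma/32)^{2^T}$. Since $T\ge8$,
$$D^{2/T}\le g^{1/2}\big(2C_1B^2\log(2/p)/\gamma\big)^{2/T}.$$
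For large $C_T$, the assumption on $g$ thus implies $\sqrt g>1536\,D^{1/T}\beta_*^{-3}$. Each pass then multiplies $K$ by less than $D^{-1/T}$, so that $K<1$ after $T$ passes.

Condition (5) holds initially, and it cannot hold when $K<1$. Use $16TD^{2mr}$ tuples in step 2(b). By Lemma 6, one of the first $T$ filters is heavy, except with probability at most $\frac1{16}$.

Use $\lceil3(4g^2B'^2/p)^m\rceil$ tuples in step 2(a). By Lemma 7, except with a further probability $\frac1{16}$, the algorithm records a vector $u$ with $\mathbb E_{\bar\nu'}\langle u,y\rangle^2>g^{-2}$.

*The Hebbian step.* Let $f(z):=\operatorname{shr}_{1/g}(\langle u,Gz\rangle)$. Since $Gz=2y$, the triangle inequality shows that $f$ has norm greater than $1/g$ in $L^2(\bar\nu')$. Hence
$$\|f\|_2^2\ge\frac{p}{2g^2}.$$
By the definition of soft-shrinkage, $\langle u,GH(f)\rangle=\|f\|_2^2+\|f\|_1/g$. Lemma 8(c) and $\sqrt p/(4g)\le\frac12\|f\|_2$ then give
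$$\|H(f)\|\ge\tfrac12\|f\|_2^2+\frac{\|f\|_1}{2g}.$$

We have $\|f(z)z\|\le2BB'$. With polynomially many samples, the mean in step 3 is therefore within $p/(16g^2)\le\frac18\|f\|_2^2$ of $H(f)$, except with probability $\frac1{16}$. Its direction $w$ satisfies
$$\tfrac14\|f\|_2^2+\frac{\|f\|_1}{2g}\ \le\ \langle w,H(f)\rangle\ \le\ \frac{\|f\|_1}{2g}+\|f\|_2\,\big\|\operatorname{shr}_{1/(2g)}(\langle w,z\rangle)\big\|_2 .$$
Thus $\mathbb E_\mu\operatorname{shr}_{1/(2g)}(\langle w,z\rangle)^2\ge\|f\|_2^2/16\ge p/(32g^2)$.

One repetition succeeds with probability at least $\frac14$, so $O(\log(2/\eta))$ repetitions suffice. All filters have order at most $r^T$. Together with the sample sizes above, this gives the stated running time. ∎

### Proof of Theorem 2

Fix the model and write $\mathrm{err}:=\mathbb E\|e+A\bar h\|^2$. We use the parameters of Section 3.2.

**Lemma 9.** *If $\mathbb E\|F(x)\|^2>\mathrm{err}+\varepsilon/2$, then the distribution $\mu$ in Algorithm 2 has a $(p_\alpha,\alpha,\gamma)$-pairing for some admissible $\alpha$.*

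*Proof.* Write $x=A(h-\bar h)+(e+A\bar h)$. By (3),
$$\mathbb E\|F(x)\|^2\le\mathbb E\langle F(x),A(h-\bar h)\rangle+\tfrac12\mathbb E\|F(x)\|^2+\tfrac12\mathrm{err}.$$
Hence $\mathbb E\langle F(x),A(h-\bar h)\rangle>\varepsilon/4$.

For each $i$, let $h_i'$ be a conditionally independent copy of $h_i$ given $x-h_ia_i$. Put
$$t_i:=h_i-h_i',\qquad x^{(i)}:=x-t_ia_i,\qquad \zeta_i:=F(x)-F(x^{(i)}).$$
The pairs $(h_i,x)$ and $(h_i',x^{(i)})$ are exchangeable, and $\|\zeta_i\|\le|t_i|$. The two-copy formula for a conditional covariance gives
$$\mathbb E\big[(h_i-\bar h_i)\langle a_i,F(x)\rangle\big]=\tfrac12\mathbb E\big[t_i\langle a_i,\zeta_i\rangle\big].$$
By exchangeability, it follows that
$$\sum_i\mathbb E\big[t_i\langle a_i,\zeta_i\rangle\mathbf 1\{t_i>0\}\big]>\varepsilon/4. \tag{9}$$

Each integrand is at most $(t_i)_+^2$. The assumptions on $h$ imply
$$\sum_i\mathbb E(t_i)_+\le\sqrt k,\qquad\sum_i\mathbb E(t_i)_+^2\le1,\qquad\sum_i\mathbb E(t_i)_+^4\le8 .$$
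We remove four kinds of outcomes from (9) in turn. Each removal costs at most $\varepsilon/20$.

1. Outcomes with $t_i\le\alpha_0$ contribute at most $\alpha_0\sqrt k$.
2. Outcomes with $t_i>\tau$ contribute at most $8/\tau^2$.
3. Outcomes with $\langle a_i,\zeta_i\rangle<\varepsilon t_i/20$ contribute at most $\varepsilon/20$.
4. If $0<t_i\le\tau$ and $\max(\|x\|,\|x^{(i)}\|)>2\tau$, then both norms exceed $\tau$. Since $t_i^2\le2h_i^2+2h_i'^2$, these outcomes contribute at most $4\,\mathbb E\big[\|h\|^2\mathbf 1\{\|x\|>\tau\}\big]\le4/\tau^2$.

More than $\varepsilon/20$ remains. Split it according to $i$ and the $J$ intervals $\alpha/2<t_i\le\alpha$. For some $i$ and $\alpha$, the remaining event $\mathcal E$ satisfies $\alpha^2\Pr(\mathcal E)\ge\varepsilon/(20nJ)$. That is, $\Pr(\mathcal E)\ge p_\alpha$, so $\alpha$ is admissible.

Let $\nu$ be the distribution of $(F(x),F(x^{(i)}))$ given $\mathcal E$. On $\mathcal E$, both $x$ and $x^{(i)}$ have norm at most $2\tau$, so both marginals are at most $\mu/p_\alpha$. On $\mathcal E$ we also have $\|\zeta_i\|\le\alpha$ and $\langle a_i,\zeta_i\rangle\ge\varepsilon\alpha/40=\gamma\alpha$. ∎

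*Proof of Theorem 2.* For every admissible scale,
$$1\le B^2=O(k/\varepsilon^3),\qquad \log(2/p_\alpha)=O(\log(n/\varepsilon)).$$
Thus $g$ satisfies the assumption of Theorem 1 when $C'$ is large. Also $\log g\ge(4/T)\log k+\log(1/\varepsilon)$, so $r=O(T\rho)$.

There are polynomially many calls of Algorithm 1. Choose their failure probabilities, and the sample sizes in step 3 of Algorithm 2, so that all calls and estimates succeed with probability at least $1-\varepsilon$. The estimated variables are bounded by $2\tau^2$, so the total running time is $(dn/\varepsilon)^{C\rho^C}$.

*Size.* The number of atoms is at most
$$\frac1{2\kappa}+1=\frac{1280\,nJg^2}{\varepsilon}+1.$$
Here $g^2\le(k\log n)^{\delta/2}\varepsilon^{-2C'}$ and $J=O(\log(k/\varepsilon))$. This proves (a).

*Error of the residual.* Suppose that all calls and estimates succeed. Every appended atom then has gain at least $\kappa$, and by (4) it lowers $\mathbb E\Phi_W$ by at least $\kappa$. This quantity is non-negative and starts at no more than $\frac12$. The algorithm therefore stops in step 4 within the permitted number of rounds.

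Suppose that $\mathbb E\|F(x)\|^2>\mathrm{err}+\varepsilon/2$ in that round. Lemma 9 gives a pairing at a scale $\alpha$, and $s\le\alpha/(2g)$. Theorem 1 then gives a candidate with gain at least $p_\alpha\alpha^2/(64g^2)=2\kappa$. Its estimate is at least $3\kappa/2$, so the algorithm would not have stopped. Hence
$$\mathbb E\|F(x)\|^2\le\mathrm{err}+\varepsilon/2.$$

*Sparseness.* We thin out a minimizer $c$ of (2) by Maurey's method (Pisier 1981). If $c=0$, put $\hat c:=0$. Otherwise let
$$L:=\Big\lceil\frac1{8\varepsilon s^2}\Big\rceil=\Big\lceil\frac{50kg^2}{\varepsilon^3}\Big\rceil.$$
Draw $L$ independent indices, choosing $j$ with probability $|c_j|/\|c\|_1$. Starting from zero, add $\operatorname{sign}(c_j)\|c\|_1/L$ to entry $j$ of $\hat c$ for each draw.

Then $\hat c$ has mean $c$ and at most $L\le\Gamma k$ nonzero entries. Its expected squared reproduction error is at most $\|F(x)\|^2+\|c\|_1^2/L$. This error is quadratic in $\hat c$, so the method of conditional expectations finds indices that achieve the bound, deterministically and in polynomial time.

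By (3), $\mathbb E\|c\|_1^2/L\le1/(16s^2L)\le\varepsilon/2$. This proves (b) and (c). ∎

### Proof of Proposition 4

The model is $A=I$ and $h=x$. Since $\mathbb E\,xx^T=I/n$, the span of $n'$ atoms captures at most a fraction $n'/n$ of the energy. This gives the first bound.

For the second, let $\Pi$ be the projector onto a fixed subspace of dimension at most $L$. Given the support, $k\|\Pi x\|^2=\|U\omega\|^2$, where $\omega$ is a vector of independent signs and $U$ is a contraction of rank at most $L$. With a standard Gaussian vector $\xi$,
$$\mathbb E\exp\big(\|U\omega\|^2/4\big)=\mathbb E\exp\big(\langle\xi,U\omega\rangle/\sqrt2\big)\le\mathbb E\exp\big(\|U^T\xi\|^2/4\big)\le2^{L/2}.$$
Every reproduction lies in one of at most $n'^L$ such subspaces. Bounding the maximum of the exponentials by their sum and using Jensen's inequality gives
$$\mathbb E\max_\Pi\|\Pi x\|^2\le\frac{4L\ln(2n')}{k}.$$
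Since $\|x\|=1$, the claim follows. ∎

## References

Arora S, Ge R, Moitra A (2014) New algorithms for learning incoherent and overcomplete dictionaries. In: COLT. arXiv:1308.6273

Awasthi P, Vijayaraghavan A (2018) Towards learning sparsely used dictionaries with arbitrary supports. In: FOCS. arXiv:1804.08603

Barak B, Brandão FGSL, Harrow AW, Kelner JA, Steurer D, Zhou Y (2012) Hypercontractivity, sum-of-squares proofs, and their applications. In: STOC

Barak B, Kelner JA, Steurer D (2015) Dictionary learning and tensor decomposition via the sum-of-squares method. In: STOC. arXiv:1407.1543

Bhaskara A, Tai WM (2019) Approximate guarantees for dictionary learning. In: COLT. arXiv:1905.12091

Efron B, Stein C (1981) The jackknife estimate of variance. Annals of Statistics 9:586–596

Hopkins SB, Tiegel S (2026) Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications. arXiv:2605.25303

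Hoyer PO (2004) Non-negative matrix factorization with sparseness constraints. Journal of Machine Learning Research 5:1457–1469

Hyvärinen A, Hoyer PO (2000) Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. Neural Computation 12:1705–1720

Hyvärinen A, Hoyer PO, Inki M (2001) Topographic independent component analysis. Neural Computation 13:1527–1558

Liaw C, Mehrabian A, Plan Y, Vershynin R (2017) A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2169. Springer

Ma T, Shi J, Steurer D (2016) Polynomial-time tensor decompositions with sum-of-squares. In: FOCS

Novikov A, White S (2023) Dictionary learning for the almost-linear sparsity regime. In: ALT. arXiv:2210.10855

Olshausen BA, Field DJ (1997) Sparse coding with an overcomplete basis set: A strategy employed by V1? Vision Research 37:3311–3325

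Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique

Spielman DA, Wang H, Wright J (2012) Exact recovery of sparsely-used dictionaries. In: COLT

Thom M, Rapp M, Palm G (2015) Efficient dictionary learning with sparseness-enforcing projections. International Journal of Computer Vision 114:168–194. arXiv:1604.04767

Wainwright MJ, Simoncelli EP (2000) Scale mixtures of Gaussians and the statistics of natural images. In: Advances in Neural Information Processing Systems 12
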